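\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ep}{E_{\mathrm{post}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf The Asymptotic Bias of the Posterior Mean\\ by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of the formula of Miyata and Yanagimoto for the
first-order bias of the posterior mean. Under their conditions, which prescribe
the means of three remainders, the formula takes a few lines, and the Laplace
expansion that they import follows from integration by parts. Performed at the
true parameter, the same integration by parts gives the formula directly, from
moment and consistency conditions. This derivation uses no maximum likelihood
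estimator, no normal approximation and no assumption on a remainder.
\end{abstract}
{\it Keywords}: Asymptotic bias, Bias reduction prior, Posterior means, Stein's identity

\section{Introduction}\label{sec1}
In a regular model, the prior distribution moves the posterior mean by an amount
of order $n^{-1}$. The frequentist bias has the same order, so one may try to
choose a prior that cancels it. \citet{Ha65} found the condition on such a prior
for independent and identically distributed (i.i.d.) samples, and \citet{Gu76}
expanded the moments of Bayes estimators of a scalar parameter.
\citet[Proposition 1]{MY24} expressed the bias through cumulants for independent
observations and a vector parameter.

Their proof passes through the maximum likelihood estimator (MLE). It adds the
Laplace expansion of \citet{KTK90} to the bias of the MLE found by \citet{CS68},
and the means of the remainders are controlled by assumption. \citet{SMK24} treat
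non-i.i.d.\ models by the same two steps and a similar assumption. In another
direction, \citet{Ya26} recovers the bias within a geometric theory of invariant
measures of diffusions. That theory assumes a compact parameter space, moments of
all orders, and concentration on balls that shrink at a polynomial rate.

The present paper uses only Taylor's theorem and the fact that the derivative of
a compactly supported function integrates to zero. The latter device, a form of
Stein's identity, is not new. \citet{Wo92} and \citet{We10} applied Stein's
identity to posterior expansions, \citet{DB16} used it for the moments of
log-concave densities, and \citet{Ro26} combined it with a smooth cutoff to prove
Bernstein--von Mises theorems. The invariance of the posterior under a Langevin
diffusion, from which \citet{Ya26} starts, is another form of it. The idea of
expanding a score equation at the true parameter and taking expectations is that
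of \citet{CS68}. Our contribution is to apply this idea to a draw from the
posterior, for which one identity gives both the bias and the only moment bound
that is needed.

Section \ref{sec2} gives the calculation and the theorem, and Section \ref{sec3}
compares it with the earlier proof. Sections \ref{sec4} and \ref{sec5} treat
i.i.d.\ models and logistic regression, and Section \ref{sec6} concludes. The
conditions and complete proofs are in the Appendices.

\section{Main results}\label{sec2}
Let $\ell(\theta)$ be the log-likelihood of $Y=(Y_1,\ldots,Y_n)$, where
$\theta\in\Xi\subseteq\mathbb R^d$, and let the true value $\theta_0$ be interior
to $\Xi$. The prior density $\pi$ may be improper. We draw $Y$ under $\theta_0$
and then draw $\Theta$ from the posterior, whose density is proportional to
$e^{\ell}\pi$. The symbols $P$ and $E$ refer to this joint law, and
$\Ep=E[\,\cdot\mid Y]$. Thus the bias of the posterior mean is
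$E[\Theta-\theta_0]$.

Write $\partial_r=\partial/\partial\theta_r$, and let $|\cdot|$ be the Euclidean
norm. With all derivatives taken at $\theta_0$, put
\begin{align*}
\kappa_{rs}&=n^{-1}E[\partial_{rs}\ell], &
\kappa_{r,s}&=n^{-1}E[\partial_r\ell\,\partial_s\ell], &
Z_r&=n^{-1/2}\partial_r\ell,\\
\kappa_{rst}&=n^{-1}E[\partial_{rst}\ell], &
\kappa_{r,st}&=n^{-1}E[\partial_r\ell\,\partial_{st}\ell], &
W_{rs}&=n^{-1/2}(\partial_{rs}\ell-n\kappa_{rs}).
\end{align*}
Let $I=(\kappa_{r,s})$ and $I^{-1}=(\kappa^{r,s})$. The cumulants may depend on
$n$. The first two Bartlett identities are $E[Z]=0$ and
$\kappa_{rs}=-\kappa_{r,s}$.

Let $q$ be the posterior density of $u=\sqrt n(\Theta-\theta_0)$, and write
$D_j=\partial/\partial u_j$. Suppose that $f$ is a $C^1$ function of $u$, possibly
depending on $Y$, with compact support in an open set where $q$ is positive and
$C^1$. Then $\int D_j(fq)\,du=0$, that is,
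\begin{align}
\Ep[D_jf+fD_j\log q]=0. \label{ibp}
\end{align}

We first calculate formally, ignoring the restriction on the support. Taylor's
theorem gives
\begin{align}
D_j\log q&=Z_j-(Iu)_j+n^{-1/2}a_j, \label{score}\\
a_j&=\partial_j\log\pi(\theta_0)+\sum_sW_{js}u_s
 +\frac12\sum_{r,s}\kappa_{rsj}u_ru_s+\rho_j, \label{aj}
\end{align}
with a small remainder $\rho_j$. Hence \eqref{ibp} becomes
\begin{align}
E[f\,(Iu-Z)_j]=E[D_jf]+n^{-1/2}E[fa_j]. \label{formal}
\end{align}
The constant $f=\sqrt n$ gives $nI\,E[\Theta-\theta_0]=E[a]$, so we need $E[a]$
only to leading order. For this we drop the last term of \eqref{formal} and take
for $f$ the entries of $Z$, $W$ and $u$ in turn. The first choice shows that
$E[Zu^\top]$ is close to the identity matrix, and the other two then give
\begin{align}
E[W_{js}u_s]\approx\sum_r\kappa^{r,s}\kappa_{r,js},\qquad
E[u_ru_s]\approx2\kappa^{r,s}. \label{moments}
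\end{align}
Substitution into \eqref{aj} leads to the following result.

\begin{theorem}\label{main}
Assume either
\begin{enumerate}
\item[(a)] the conditions [A1]--[A8] of \citet{MY24}, or only [A6]--[A8]; or
\item[(b)] the moment and consistency conditions [B1]--[B4].
\end{enumerate}
Then, for $k=1,\ldots,d$,
\begin{align}
E\{\Ep[\Theta_k]-\theta_{0k}\}
=\frac1n\sum_j\kappa^{k,j}\Big\{\partial_j\log\pi(\theta_0)
+\sum_{r,s}\kappa^{r,s}(\kappa_{rsj}+\kappa_{r,js})\Big\}+o(n^{-1}). \label{bias}
\end{align}
\end{theorem}
Case (a) contains their Proposition 1 with no added hypothesis. Its conditions and
proof are in Appendix \ref{appA}. Those of case (b) are in Appendix \ref{appB},
where the calculation above is repeated with a cutoff.

\section{Implications}\label{sec3}
\subsection{The two sets of conditions}
Conditions [A6]--[A8] state that three remainders have negligible means. Case (a)
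is therefore a matter of addition, and the addition is that of \citet{MY24}. What
we observe is that their Laplace lemma plays no logical part in it. That lemma is
nevertheless the reason for believing [A6], so Appendix \ref{appA} also proves it
from \eqref{ibp}, without the theory of \citet{KTK90}.

Case (b) does the work that [A6]--[A8] leave to assumption. It needs three
derivatives of $\ell$ and one of $\pi$, in place of six and four, and it does not
need independence. Its only global requirement, [B4], concerns the posterior at a
fixed distance from $\theta_0$. Even the contraction rate $n^{-1/2}$ is deduced
in the proof.

\subsection{Two sources of bias}
The factor $2$ in \eqref{moments} is the sum of two equal contributions. One comes
from $Z$ in \eqref{formal} and reflects sampling variation. The other comes from
$D_jf$ and reflects the spread of the posterior. Without the second we would
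obtain the bias of the posterior mode, which is removed by the adjustment of
\citet{Fi93}. The second adds $\frac12\sum_{r,s}\kappa^{r,s}\kappa_{rsj}$ to
$E[a_j]$, and this is the term cancelled by the moment matching prior of
\citet{GL11}. This accounts for the factorization of the bias reduction prior in
\citet[Proposition 2]{MY24}.

\section{An example of a general family}\label{sec4}
For i.i.d.\ samples on a compact parameter space, second moments suffice.

\begin{corollary}\label{cor1}
Let the $Y_i$ be i.i.d.\ from an identifiable model $p(y|\theta)$ with $\Xi$
compact. Let $g(y,\theta)=\log\{p(y|\theta)/p(y|\theta_0)\}$ be continuous on
$\Xi$ and $C^3$ near $\theta_0$. Suppose that a square-integrable function of
$Y_1$ dominates $|g|$ on $\Xi$, and dominates the absolute values of its
derivatives up to order three near $\theta_0$. Suppose also that $I$ is
nonsingular and that the first two Bartlett identities hold. Then \eqref{bias}
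holds for every fixed proper prior that is positive and $C^1$ near $\theta_0$.
\end{corollary}

\section{An example of a specific family}\label{sec5}
In logistic regression the $Y_i$ are independent Bernoulli variables with means
$F(x_i^\top\theta)$, where $F(t)=e^t/(1+e^t)$. \citet{MY24} propose the prior
$\det I(\theta)$, where $I(\theta)=n^{-1}\sum_iF'(x_i^\top\theta)x_ix_i^\top$.
For every $n$ the sample is separated with positive probability, and then the MLE
does not exist. Thus [A6]--[A8] do not apply as they stand, but case (b) does.

\begin{corollary}\label{cor2}
Suppose that the $x_i$ belong to a fixed finite set, and that the eigenvalues of
$n^{-1}\sum_ix_ix_i^\top$ are bounded away from zero for large $n$. Under
$\pi(\theta)=\det I(\theta)$, the posterior mean has bias $o(n^{-1})$.
\end{corollary}

\section{Concluding Remarks}\label{sec6}
The bias formula follows from a single identity with the test functions $1$, $Z$,
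$W$ and $u$. Because only the logarithmic derivative of the posterior is expanded,
there is no exponential series, ratio of integrals or Gaussian moment to compute.
We do not claim that [A1]--[A8] imply [B1]--[B4], and this is why the two cases
are proved separately. On an unbounded parameter space, [B4] has to be checked
from the tails of the model and the prior, as in Corollary \ref{cor2}.

\begin{thebibliography}{99}
\bibitem[Cox and Snell(1968)]{CS68} Cox, D. R. and Snell, E. J. (1968). A general
definition of residuals. {\it J. Roy. Statist. Soc. Ser. B}, 30:248--275.
\bibitem[Dehaene and Barthelm\'e(2016)]{DB16} Dehaene, G. P. and Barthelm\'e, S.
(2016). Bounding errors of Expectation-Propagation. arXiv:1601.02387.
\bibitem[Firth(1993)]{Fi93} Firth, D. (1993). Bias reduction of maximum likelihood
estimates. {\it Biometrika}, 80:27--38.
\bibitem[Ghosh and Liu(2011)]{GL11} Ghosh, M. and Liu, R. (2011). Moment matching
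priors. {\it Sankhya A}, 73:185--201.
\bibitem[Gusev(1976)]{Gu76} Gusev, S. I. (1976). Asymptotic expansions associated
with some statistical estimates in the smooth case. II. Expansions of moments and
distributions. {\it Teor. Veroyatnost. i Primenen.}, 21:16--33.
\bibitem[Hartigan(1965)]{Ha65} Hartigan, J. A. (1965). The asymptotically unbiased
prior distribution. {\it Ann. Math. Statist.}, 36:1137--1152.
\bibitem[Kass et~al.(1990)]{KTK90} Kass, R. E., Tierney, L., and Kadane, J. B.
(1990). The validity of posterior expansions based on Laplace's method. In
{\it Bayesian and Likelihood Methods in Statistics and Econometrics}, pages
473--488. North-Holland.
\bibitem[Miyata and Yanagimoto(2024)]{MY24} Miyata, Y. and Yanagimoto, T. (2024).
Priors for reducing asymptotic bias of the posterior mean. arXiv:2409.19673.
\bibitem[Rosa(2026)]{Ro26} Rosa, P. (2026). Semiparametric Bernstein--von Mises
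theorems from Stein's method. arXiv:2609.37939.
\bibitem[Sakai et~al.(2024)]{SMK24} Sakai, M., Matsuda, T., and Kubokawa, T.
(2024). Priors for second-order unbiased Bayes estimators. arXiv:2412.19187.
\bibitem[Wald(1949)]{Wa49} Wald, A. (1949). Note on the consistency of the maximum
likelihood estimate. {\it Ann. Math. Statist.}, 20:595--601.
\bibitem[Weng(2010)]{We10} Weng, R. C. (2010). A Bayesian Edgeworth expansion by
Stein's identity. {\it Bayesian Anal.}, 5:741--763.
\bibitem[Woodroofe(1992)]{Wo92} Woodroofe, M. (1992). Integrable expansions for
posterior distributions for one-parameter exponential families.
{\it Statist. Sinica}, 2:91--111.
\bibitem[Yano(2026)]{Ya26} Yano, S. (2026). Invariant measures as estimators:
second-order stochastic expansions and bias reduction. arXiv:2609.39355.
\end{thebibliography}

\appendix
\bigskip\noindent
In the Appendices, $c$ and $C$ are positive constants that do not depend on $n$
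and may change from line to line. We fix a smooth
$\varphi:\mathbb R^d\to[0,1]$ with $\varphi(x)=1$ for $|x|\le1$ and
$\varphi(x)=0$ for $|x|\ge2$, and we write
\[
T(\delta)=\Ep\big[\,|\Theta-\theta_0|\;1\{|\Theta-\theta_0|>\delta\}\big].
\]

\section{The conditions of Miyata and Yanagimoto}\label{appA}
Let $h=-\ell/n$. Subscripts on $h$ and $\pi$ denote derivatives, and a hat denotes
evaluation at the MLE $\hat\theta$. Let $H=(\hat h_{rs})$ and
$H^{-1}=(\hat h^{rs})$. For a fixed $k$, put
\begin{align*}
\hat L&=\sum_j\hat h^{kj}\Big\{\frac{\hat\pi_j}{\hat\pi}
 -\frac12\sum_{r,s}\hat h^{rs}\hat h_{rsj}\Big\},\\
L&=\sum_j\kappa^{k,j}\Big\{\partial_j\log\pi(\theta_0)
 +\frac12\sum_{r,s}\kappa^{r,s}\kappa_{rsj}\Big\},\\
B&=\sum_{j,r,s}\kappa^{k,j}\kappa^{r,s}\Big(\frac12\kappa_{rsj}+\kappa_{r,js}\Big),
\end{align*}
and define $R_{1n}=n^2(\Ep[\Theta_k]-\hat\theta_k)-n\hat L$ and $R_{2n}=\hat L-L$.
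These are the remainders determined by Equations (4) and (5) of \citet{MY24}; the
subtracted term in their Equation (6) is a misprint for $L$. Their conditions at
$\theta_0$ are as follows, with [A2]--[A4] holding almost surely.
\begin{description}
\item[{[A1]}] The likelihood is positive, $\ell$ is $C^6$, and $\pi$ is $C^4$.
\item[{[A2]}] On a ball about $\theta_0$, $h$ and its derivatives up to order six
are uniformly bounded for large $n$.
\item[{[A3]}] On a ball about $\theta_0$, $\det(h_{rs})\ge c$ for large $n$.
\item[{[A4]}] For each small $\delta>0$ we can write $\ell=\ell^{(0)}+\ell^{(1)}$,
where $\ell^{(0)}$ is the log-likelihood of a fixed number (possibly zero) of
initial observations, $\int(1+|\theta|)e^{\ell^{(0)}}\pi\,d\theta<\infty$, and
$\ell^{(1)}(\theta)-\ell^{(1)}(\theta_0)\le-cn$ on $\{|\theta-\theta_0|\ge\delta\}$
for large $n$.
\item[{[A5]}] The $Y_i$ are independent, and the cumulants up to order three are
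finite and satisfy the Bartlett identities.
\item[{[A6]}] $E[R_{1n}]=O(1)$.
\item[{[A7]}] $E[R_{2n}]=o(1)$.
\item[{[A8]}] $nE[\hat\theta_k-\theta_{0k}]=B+o(1)$.
\end{description}

\noindent{\sc Proof of Theorem \ref{main}} (a). By the definitions,
\[
n(\Ep[\Theta_k]-\theta_{0k})=n(\hat\theta_k-\theta_{0k})+L+R_{2n}+R_{1n}/n .
\]
By [A6]--[A8] the expectation of the right-hand side is $B+L+o(1)$, and $B+L$ is
the sum over $j$ in \eqref{bias}. \hfill$\square$

\medskip
The rest of this appendix recovers their Laplace lemma and is not needed for
Theorem \ref{main}. If $\pi\ge c$ and $|\nabla\ell|\le Cn$ on the ball of radius
$1/n$ about $\theta_0$, then integration over this ball gives
$\int e^{\ell-\ell(\theta_0)}\pi\,d\theta\ge cn^{-d}$. In that case
\begin{align}
T(\delta)\le Cn^d\int_{|\theta-\theta_0|>\delta}|\theta-\theta_0|\,
e^{\ell(\theta)-\ell(\theta_0)}\pi(\theta)\,d\theta. \label{tail}
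\end{align}
As in their proof, we take $\pi$ fixed with $\pi(\theta_0)>0$ and use the strong
consistency of $\hat\theta$. They attribute the latter to [A4], from which it is
immediate when $\ell^{(0)}=0$.

\begin{lemma}\label{laplace}
If [A1]--[A4] hold, $\pi(\theta_0)>0$ and $\hat\theta\to\theta_0$ almost surely,
then $R_{1n}=O(1)$ almost surely.
\end{lemma}
{\sc Proof.} Fix a sample sequence and let $n$ be large. The matrix $H$ is
nonnegative definite, so [A2] and [A3] bound its eigenvalues below by some
$\lambda>0$. In this proof only, put $\epsilon=n^{-1/2}$,
$u=\sqrt n(\Theta-\hat\theta)$ and $\av f=\Ep[f\varphi(\epsilon u/\delta)]$, with
$\delta$ small and fixed. For $\epsilon|u|\le2\delta$, Taylor's theorem gives
$D_j\log q=-(Hu)_j+\epsilon a_j$, where
\begin{align}
a_j=\frac{\hat\pi_j}{\hat\pi}-\frac12\sum_{r,s}\hat h_{rsj}u_ru_s
+\epsilon Q_j(u)+O(\epsilon^2)(1+|u|^4) \label{ahat}
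\end{align}
and $Q_j$ is an odd polynomial of degree at most three with bounded coefficients.
In particular $|a|\le C(1+|u|^2)$, and so $\epsilon|a|\le C+\lambda|u|/2$ once
$\delta$ is small enough. By [A4] and \eqref{tail}, $T(\delta/2)=O(e^{-cn})$.
Hence, for every polynomial $f$, \eqref{ibp} applied to
$f\varphi(\epsilon u/\delta)$ gives
\[
\av{f\,(Hu)_j}=\av{D_jf}+\epsilon\av{fa_j}+O(e^{-cn}).
\]

Taking $f=u_j|u|^2$ and summing over $j$, we get
$\frac\lambda2\av{|u|^4}\le(d+2)\av{|u|^2}+C\av{|u|^3}+o(1)$. Thus
$\av{|u|^4}=O(1)$ by H\"older's inequality. Next, $f=1$ and then $f=u_ru_s$ show
that $\av{u_r}$ and $\av{u_ru_su_t}$ are $O(\epsilon)$. By \eqref{ahat} and
$\epsilon|u|\le2\delta$, it follows that $\av{u_ra_j}=O(\epsilon)$, so $f=u_r$
gives $\av{u_ru_s}=\hat h^{rs}+O(\epsilon^2)$. With these moments, $f=1$ gives
$\av{u_k}=\epsilon\hat L+O(\epsilon^3)$. Finally,
$\Ep[\Theta_k]-\hat\theta_k=\epsilon\av{u_k}+O(e^{-cn})$. \hfill$\square$

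\section{The direct derivation of the asymptotic bias}\label{appB}
Here $\pi$ may depend on $n$, and the conditions are required only for large $n$.
Let
\[
\Delta(\delta)=\max_{r,s,t}\sup_{|\theta-\theta_0|\le\delta}
|n^{-1}\partial_{rst}\ell(\theta)-\kappa_{rst}|.
\]
\begin{description}
\item[{[B1]}] On a fixed ball about $\theta_0$, $\ell$ is $C^3$ and $\pi$ is
positive and $C^1$. If $\pi$ depends on $n$, the functions $\nabla\log\pi$ are
bounded and equicontinuous at $\theta_0$.
\item[{[B2]}] The first two Bartlett identities hold, and the eigenvalues of $I$
are at least a constant $\lambda>0$. The sequences $\kappa_{rst}$ and $E|W|^2$ are
bounded, and the sequence $|Z|^2$ is uniformly integrable.
\item[{[B3]}] For each $\eta>0$ there is a $\delta>0$ such that
$P\{\Delta(\delta)>\eta\}=o(n^{-1})$.
\item[{[B4]}] The posterior is almost surely proper, and $E[T(\delta)]=o(n^{-1})$
for each $\delta>0$.
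\end{description}

\noindent{\sc Proof of Theorem \ref{main}} (b).

{\it The cutoff.} By [B3], [B4] and a diagonal choice, there are $\eta_n\to0$ and
$\delta_n\to0$, with $\delta_n\ge n^{-1/2}$, such that the event
$N=\{\Delta(2\delta_n)>\eta_n\}\cup\{|\Theta-\theta_0|>\delta_n\}$ satisfies
\begin{align}
E[(1+|\Theta-\theta_0|)1_N]=o(n^{-1}). \label{N}
\end{align}
Put
\[
\chi=1\{\Delta(2\delta_n)\le\eta_n\}\,\varphi\Big(\frac{u}{\sqrt n\,\delta_n}\Big),
\qquad \av f=E[\chi f],\qquad \|f\|=\av{|f|^2}^{1/2}.
\]
Then $0\le1-\chi\le1_N$ and $|D_j\chi|\le C1_N$. Define $a$ and $\rho$ by
\eqref{score} and \eqref{aj}. Where $\chi>0$ we have $|u|\le2\sqrt n\,\delta_n$,
so Taylor's theorem, [B1] and [B2] give
\begin{align}
|\rho|\le o(1)(1+|u|^2),\qquad n^{-1/2}|a|\le C\delta_n(1+|W|+|u|), \label{small}
\end{align}
with a nonrandom $o(1)$.

Let $f$ be the constant $\sqrt n$ or an entry of $Z$, $W$ or $u$. Applying
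\eqref{ibp} to $\chi f$ and averaging over $Y$, we obtain
\begin{align}
\av{f\,(Iu-Z)_j}=\av{D_jf}+n^{-1/2}\av{fa_j}+o(1). \label{key}
\end{align}
The $o(1)$ is $E[fD_j\chi]$. Indeed, the restriction of $f$ to the support of
$\chi$ has second moment $O(n)$, so the Cauchy--Schwarz inequality bounds this
term by $C\{nP(N)\}^{1/2}$. All terms are finite, because $Z$ and $W$ are square
integrable and, for each $n$, $u$ is bounded on the support of $\chi$.

{\it The second moments.} Take $f=u_j$ in \eqref{key} and sum over $j$. By
\eqref{small},
\[
\lambda\|u\|^2\le\|Z\|\,\|u\|+d+C\delta_n\|u\|(1+\|u\|)+o(1).
\]
Hence $\|u\|=O(1)$, and $n^{-1/2}\|a\|=o(1)$ by \eqref{small}. When $f$ is an
entry of $Z$, $W$ or $u$, \eqref{key} therefore reduces to
\begin{align}
\av{fu}=I^{-1}\{\av{fZ}+\av{Df}\}+o(1). \label{lead}
\end{align}
Uniform integrability gives $E[|Z|^21_N]\to0$. So, by the Cauchy--Schwarz
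inequality and $E[Z]=0$, we have $\av{Z_rZ_s}=\kappa_{r,s}+o(1)$ and
$\av{W_{js}Z_r}=\kappa_{r,js}+o(1)$. Now $f=Z_r$ in \eqref{lead} shows that
$\av{Zu^\top}$ tends to the identity matrix. The choices $f=W_{js}$ and $f=u_r$
then give
\begin{align}
\av{W_{js}u_s}=\sum_r\kappa^{r,s}\kappa_{r,js}+o(1),\qquad
\av{u_ru_s}=2\kappa^{r,s}+o(1). \label{two}
\end{align}

{\it The bias.} Take $f=\sqrt n$ in \eqref{key}:
\[
\sqrt n\av u=I^{-1}\{\sqrt n\av Z+\av a\}+o(1).
\]
By \eqref{N}, the left-hand side is $nE[\Theta-\theta_0]+o(1)$. Since $E[Z]=0$,
\[
\sqrt n\,|\av Z|=\sqrt n\,|E[(1-\chi)Z]|\le\{nP(N)\,E|Z|^2\}^{1/2}\to0.
\]
By \eqref{aj}, \eqref{small} and \eqref{two},
\[
\av{a_j}=\partial_j\log\pi(\theta_0)
+\sum_{r,s}\kappa^{r,s}(\kappa_{r,js}+\kappa_{rsj})+o(1).
\]
This proves \eqref{bias}. \hfill$\square$

\section{Proofs for the Corollaries}\label{appC}
{\sc Proof of Corollary \ref{cor1}.} Let $\bar X$ be the mean of $n$ i.i.d.\
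variables with finite variance. Then $n(\bar X-E\bar X)^2$ is uniformly
integrable, since it converges in law to a variable with the same mean. It follows
that
\begin{align}
P\{|\bar X-E\bar X|>\eta\}=o(n^{-1})\qquad(\eta>0). \label{lln}
\end{align}
Condition [B1] is assumed, and [B2] follows from the uniform integrability just
noted. For [B3], apply \eqref{lln} to $\partial_{rst}g(Y_i,\theta_0)$ and to the
oscillation of $\partial_{rst}g(Y_i,\cdot)$ on the ball of radius $\delta$ about
$\theta_0$. The mean of this oscillation tends to zero with $\delta$ by dominated
convergence.

For [B4] we follow \citet{Wa49}. Since $E[g(Y_1,\theta)]<0$ for
$\theta\ne\theta_0$, dominated convergence and compactness give a cover of
$\{\theta\in\Xi:|\theta-\theta_0|\ge\delta\}$ by finitely many balls $U$ of $\Xi$
with $E[\sup_Ug(Y_1,\cdot)]<0$. Apply \eqref{lln} to these suprema and to the
dominating function. Outside an event of probability $o(n^{-1})$, we get
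$\ell-\ell(\theta_0)\le-cn$ on these balls and $|\nabla\ell|\le Cn$ near
$\theta_0$, so that $T(\delta)\le Cn^de^{-cn}$ by \eqref{tail}. On the exceptional
event, $T(\delta)$ is at most the diameter of $\Xi$. \hfill$\square$

\medskip
\noindent{\sc Proof of Corollary \ref{cor2}.} The Hessian of $\ell$ is the
nonrandom matrix $-nI(\theta)$, so $W=0$. The derivatives of $I(\theta)$ are
uniformly bounded, and $I(\theta)$ is uniformly positive definite on bounded sets.
Also $E|Z|^4=O(1)$, because the score is a sum of bounded, independent, centered
terms. These facts give [B1]--[B3].

For a set $S$ of $d$ indices, let $X_S$ have rows $x_i^\top$, $i\in S$. Only
finitely many nonsingular matrices $X_S$ occur, and $F'(t)\le e^{-|t|}$. The
Cauchy--Binet formula therefore gives, for some $b>0$,
\[
\pi(\theta)=n^{-d}\sum_S(\det X_S)^2\prod_{i\in S}F'(x_i^\top\theta)
\le Ce^{-2b|\theta|}.
\]
For $\delta\le1$ and $|\theta-\theta_0|\ge\delta$, concavity gives
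$\ell(\theta)-\ell(\theta_0)\le(\sqrt n|Z|-cn\delta)|\theta-\theta_0|$. By
\eqref{tail}, $T(\delta)$ is thus exponentially small unless
$\sqrt n|Z|>cn\delta/2$. This event has exponentially small probability by
Hoeffding's inequality. Moreover, every sample satisfies $\ell\le0$ everywhere and
$\ell\ge-Cn$ near $\theta_0$, so Jensen's inequality gives
$b\,\Ep|\Theta|\le\log\Ep[e^{b|\Theta|}]\le Cn$. This proves [B4].

Finally, $\kappa_{r,js}=0$, and
$\sum_{r,s}\kappa^{r,s}\kappa_{rsj}=-\mathrm{tr}(I^{-1}\partial_jI)
=-\partial_j\log\pi$ at $\theta_0$. Hence the leading term of \eqref{bias}
vanishes. \hfill$\square$

\end{document}
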